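# UNIVERSAL CONSISTENCY OF CONDITIONAL $U$-STATISTICS ON THE DIAGONAL

Claude

*Autonomous unpublished manuscript*

We determine the kernels $h$ for which the functional $\int h\,dP_x^k$ of the conditional distribution of $Y$ given $X=x$ can be estimated consistently without assumptions on the dependence between $X$ and $Y$. The criterion is a cancellation property, strictly weaker than continuity. If it holds, window and nearest neighbor conditional $U$-statistics are consistent. If it fails, no method can estimate even the average of the functional, although both marginal distributions may be known. In either case, the worst limiting error of conditional $U$-statistics is at most twice that of any other estimator. As an application, a multisample rank functional is universally estimable exactly when ties are averaged, whereas no treatment of ties makes conditional Kendall's tau universally estimable.

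*AMS subject classifications.* Primary 62G05; secondary 62G08, 62G20.

*Key words and phrases.* Conditional $U$-statistics, universal consistency, existence of consistent estimators, ties, Kendall's tau, marginal problems.

**1. Introduction and main results.** This paper concerns the conditional $U$-statistics of Stute (1991, 1994), evaluated at $k$ equal arguments. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with law $P$ on $\mathbb R^d\times\mathbb R^s$. Denote by $\mu$ and $\nu$ the laws of the input $X$ and the output $Y$, and by $P_x$ the conditional law of $Y$ given $X=x$. For a symmetric Borel kernel $h$ of degree $k\ge2$, put

$$m(x_1,\dots,x_k)=\int h\,dP_{x_1}\cdots dP_{x_k}.$$

Extending Stone (1977), Stute (1994) proved that $m$ can be estimated consistently in $\mathcal L_r(\mu^k)$ whenever $h\in\mathcal L_r(\nu^k)$. However, the conditional variance, Gini mean difference, Wilcoxon functional and Kendall's tau are all of the form

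$$\theta(x)=m(x,\dots,x)=\int h\,dP_x^k .$$

For atomless $\mu$ the diagonal is a $\mu^k$-null set, so Stute's theorem says nothing about them. The risk in the $U$-statistic regression of Park, Shalit, Schölkopf and Muandet (2021) is likewise taken under $\mu^k$.

Known results on $\theta$ restrict either $P$ or $h$. Dony and Mason (2008) and Derumigny and Fermanian (2019) work with densities and continuity in $x$. Stone (1977) treats conditional moments, and his theorem readily covers bounded continuous kernels. The average $\mathbb E\theta(X)$ underlies the dependence measure of Azadkia and Chatterjee (2021). Deb, Ghosal and Sen (2020) estimate it for positive definite kernels whose Hilbert space is separable. All these conditions are sufficient ones. We shall give a condition which is necessary and sufficient for the existence of any consistent estimator.

Fix $r\ge1$. For every output distribution $\nu$ under consideration we assume that

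$$|h(y_1,\dots,y_k)|\le\max_j F(y_j)\quad\text{for some Borel } F\ge0 \text{ with } \int F^r d\nu<\infty. \tag{1.1}$$

This is automatic for bounded $h$, and for the variance it amounts to $\mathbb E|Y|^{2r}<\infty$. The symmetry of $h$ is no restriction, since symmetrizing does not change $\theta$.

Let $W_i(x)=W_{in}(x)\ge0$, $1\le i\le n$, be weights with sum one. They depend on $x,X_1,\dots,X_n$ and possibly on an independent randomization. Stone's conditions are:

(i) For some finite $C$, all $n$ and all Borel $f\ge0$, $\ \mathbb E\sum_iW_i(X)f(X_i)\le C\,\mathbb Ef(X)$.

(ii) $\sum_iW_i(X)1_{\{|X_i-X|>\varepsilon\}}\to0$ in probability for each $\varepsilon>0$.

(iii) $\max_iW_i(X)\to0$ in probability.

They hold, for every $\mu$, for $k_n$-nearest neighbor weights with randomized ties if $k_n\to\infty$ and $k_n/n\to0$ [Stone (1977)]. They also hold for window weights if $h_n\to0$ and $nh_n^d\to\infty$, with $W_i=1/n$ when the window is empty [Devroye and Wagner (1980), Spiegelman and Sacks (1980)]. Set

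$$\theta_n(x)=\sum_\pi W_{\pi_1}(x)\cdots W_{\pi_k}(x)\,h(Y_{\pi_1},\dots,Y_{\pi_k}),$$

where $\pi$ runs through the $k$-tuples of distinct indices. In the two examples this is Stute's estimator at $(x,\dots,x)$, up to an immaterial bounded factor tending to one in probability.

To state the criterion, let $g$ be a Borel function on a product $E^k$. Call a Borel set $A\subset E$ *$\varepsilon$-flat* if the oscillation of $g$ on $A^k$ is at most $\varepsilon$. For a probability measure $\lambda$ on $E$, call $g$ *$\lambda$-regular* if, for each $\varepsilon>0$, $\lambda$ is concentrated on a countable union of $\varepsilon$-flat sets. Linear combinations of $\lambda$-regular functions are $\lambda$-regular, as one sees by intersecting flat sets.

Given $k$ tuples $z^i=(z^i_1,\dots,z^i_k)\in(\mathbb R^s)^k$, average $h$ over their transversals:

$$h^*(z^1,\dots,z^k)=\frac1{k!}\sum_\sigma h\big(z_1^{\sigma_1},\dots,z_k^{\sigma_k}\big).$$

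Here $\sigma$ runs through the permutations of $1,\dots,k$. Let $\Gamma(\nu)$ be the set of probability measures on the $k$-fold product whose $k$ marginals all equal $\nu$. We call $h$ *$\nu$-balanced* if $h^*$ is $\gamma$-regular for every $\gamma\in\Gamma(\nu)$, and *balanced* if this holds for every $\nu$.

For a class $\mathcal M$ of laws $P$, let $\mathcal M^u$ consist of those members under which $X$ is uniform on $[0,1]^d$. Our main result is as follows.

THEOREM 1.1. *Let $\mathcal M=\mathcal M_\nu$ be the class of all laws with output distribution $\nu$. The following are equivalent.*

(a) *Some estimator $t_n$ satisfies $t_n(X)\to\theta(X)$ in probability for all $P\in\mathcal M^u$.*

(b) *Some estimator of the number $\mathbb E\theta(X)$ is consistent in probability for all $P\in\mathcal M^u$.*

(c) *For all $P\in\mathcal M$ and all weights satisfying* (i)–(iii), *$\theta_n(X)\to\theta(X)$ in $\mathcal L_r$.*

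(d) *$h$ is $\nu$-balanced.*

In particular, a bounded kernel admits a universally consistent estimator of $\theta$ if and only if it is balanced. For $k=2$, condition (d) says that, for each $\varepsilon>0$, every $\gamma\in\Gamma(\nu)$ is concentrated on countably many Borel sets $A\subset(\mathbb R^s)^2$ such that

$$|h(y_1,y_2)-h(y_1,y_2')-h(y_1',y_2)+h(y_1',y_2')|\le\varepsilon\quad\text{for all }(y_1,y_2),(y_1',y_2')\in A.$$

It is sufficient for (d) that $h$ be continuous on $K^k$ for compact sets $K$ with $\nu(K)$ arbitrarily close to one. This is the virtual continuity of Vershik, Zatitskiy and Petrov (2014). It is not necessary, because jumps may cancel in $h^*$. Consider Wilcoxon's kernel

$$h(y_1,y_2)=1_{\{y_1+y_2>0\}}+\alpha1_{\{y_1+y_2=0\}}.$$

It is locally constant off the line $y_1+y_2=0$. For $z,z'$ on that line, $h^*(z,z')$ equals $1/2$ if $z\ne z'$ and $\alpha$ if $z=z'$. Hence $\theta_n$ is universally consistent for $\alpha=1/2$, and for any other $\alpha$ no estimator is.

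The equivalence of (a)–(c) persists under many kinds of prior information. A *signal* is a random element $S$ of a standard Borel space which is conditionally independent of $Y$ given $X$. It is a garbling of $X$ in the sense of Blackwell (1953). A class $\mathcal M$ is *hereditary* if, along with the law of $(X,Y)$, it contains the law of $(S,Y)$ for every $\mathbb R^d$-valued signal $S$. Other signals will be regarded as inputs through a Borel embedding into $\mathbb R^d$. The class $\mathcal M_\nu$ is hereditary. So is any class defined by a property of the $P_x$ which is preserved under mixing, such as symmetry about zero or continuity of the marginals.

THEOREM 1.2. *For every hereditary class $\mathcal M$, each of* (a), (b) *and* (c) *is equivalent to*

(d′) *$m$ is $\mu$-regular for every $P\in\mathcal M$.*

When consistency is impossible, conditional $U$-statistics remain nearly optimal. For a signal $S$, let $P_S$ be the conditional law of $Y$ given $S$, and put $T_S=\int h\,dP_S^k$. Thus $T_X=\theta(X)$. For a finite Borel partition $\mathcal A$ of $\mathbb R^d$, let $\mathcal A(x)$ be the cell containing $x$. Write $J\succ\mathcal A$ if $J$ is a signal with finitely many values which almost surely determines $\mathcal A(X)$. Define

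$$\omega_r(P)=\inf_{\mathcal A}\ \sup_{J\succ\mathcal A}\|T_J-\theta(X)\|_r .$$

THEOREM 1.3. *Let $\mathcal M$ be hereditary, and let the weights satisfy* (i)–(iii) *for all $P\in\mathcal M$. Then, for every estimator $t_n$,*

$$\sup_{P\in\mathcal M}\limsup_{n\to\infty}\|\theta_n(X)-\theta(X)\|_r\ \le\ \sup_{P\in\mathcal M}\omega_r(P)\ \le\ 2\sup_{P\in\mathcal M^u}\limsup_{n\to\infty}\|t_n(X)-\theta(X)\|_r .$$

The constant 2 is best possible. Take $h=1_{\{y_1=y_2\}}$ and the class of all laws. If $Y=X$ is atomless, then $\theta=1$ and $\theta_n=0$, while the error of $t_n=1/2$ never exceeds $1/2$.

Finally, the diagonal is the hardest of all joint distributions of the $k$ test inputs. Thus (d) also decides when Stute's assumption that these inputs are independent can be dropped.

COROLLARY 1.4. *Let $h$ be $\nu$-balanced, and let $\mathbf X$ be independent of the sample, with a known law in $\Gamma(\mu)$. Then some estimator satisfies $\hat m_n(\mathbf X)\to m(\mathbf X)$ in $\mathcal L_r$ for all $P$ with marginals $\mu$ and $\nu$.*

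Our lower bound uses a randomly chosen distribution and Fatou's lemma, in the manner of Devroye and Györfi (1990). Concealing information in remote digits of the input is a device familiar from Shah and Peters (2020). The step from couplings to flat sets rests on Kellerer's (1984) duality theorem, which Beiglböck, Goldstern, Maresch and Schachermayer (2009) used in a similar way for optimal transport plans.

**2. Proofs.** We choose $P_x$ so that $\int F\,dP_x<\infty$ for all $x$. Regularity of $m$ does not depend on this choice. For measures, $\|\cdot\|$ is the total variation norm. Cells of measure zero are ignored.

Let $\rho_S$ be the conditional law of $X$ given a signal $S$. By Fubini's theorem,

$$T_S=\Psi(\rho_S),\qquad\text{where }\Psi(\rho)=\int m\,d\rho^k. \tag{2.1}$$

If $|h|\le L$, then $\Psi$ is Lipschitz with constant $kL$. Truncating a general $h$ at $\pm L$ changes it by at most $\sum_j(F(y_j)-L)^+$. Marking the truncated quantities by a superscript, we get from Jensen's inequality and (i)

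$$\|T_S-T_S^L\|_r\le\delta_L,\qquad\|\theta_n(X)-\theta_n^L(X)\|_r\le C^{1/r}\delta_L, \tag{2.2}$$

where $\delta_L=k\|(F(Y)-L)^+\|_r\to0$ as $L\to\infty$. In particular, the variables $|T_S|^r$ are uniformly integrable, and $\omega_r(P)=0$ if and only if $\omega_1(P)=0$.

The supremum defining $\omega_r$ decreases when $\mathcal A$ is refined. Given $\varepsilon>0$, we can refine any partition so that, for suitable constants $c_A$,

$$\mathbb E|\theta(X)-c_{\mathcal A(X)}|\le\varepsilon,\quad\text{and hence}\quad\mathbb E\big|\theta(X)-\mathbb E[\theta(X)\mid J]\big|\le2\varepsilon\ \text{ for all }J\succ\mathcal A. \tag{2.3}$$

The first lemma arranges unrelated signals into an increasing sequence.

LEMMA 2.1. *Let a signal $J(\mathcal A)\succ\mathcal A$ be given for each finite Borel partition $\mathcal A$. There are partitions $\mathcal A_l$ and a signal $(J_1,J_2,\dots)$ determining $X$ almost surely such that $(X,J_l)$ has the law of $(X,J(\mathcal A_l))$ and, with $K_l=(J_1,\dots,J_l)$,*

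$$\|T_{K_l}-T_{J_l}\|_r\to0 .$$

PROOF. Let $K_0$ be constant. Suppose that $K_{l-1}$ has been constructed and has $N$ values, and put $q_a(x)=\mathbb P(K_{l-1}=a\mid X=x)$. Choose $\mathcal A_l$ so that each $q_a$ oscillates by at most $1/(lN)$ on each cell. Require also that the first $l$ sets of a fixed countable base of $\mathbb R^d$ be unions of cells. This will ensure that the sequence determines $X$.

Generate $J_l$ from $X$, with the prescribed conditional law, by a fresh randomization. Let $\rho_j$ be the law of $X$ given $J_l=j$, and put $\bar q_{aj}=\int q_a\,d\rho_j$. Then $\mathbb P(K_{l-1}=a\mid J_l=j)=\bar q_{aj}$, and the law of $X$ given $K_l=(a,j)$ is $q_a\rho_j/\bar q_{aj}$. Since $\rho_j$ is concentrated on one cell,

$$\mathbb E\|\rho_{K_l}-\rho_{J_l}\|=\sum_j\mathbb P(J_l=j)\sum_a\int|q_a-\bar q_{aj}|\,d\rho_j\le\frac1l .$$

For bounded $h$ the assertion follows from (2.1), and in general from (2.2). □

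Next we construct inputs from which, at suitable sample sizes, no more can be learned than from $K_l$. Write $\|Z\|_{r,L}=\|\min(|Z|,L)\|_r$. This expression satisfies the triangle inequality.

LEMMA 2.2. *Let $P$ belong to a hereditary class $\mathcal M$, and let $K_l$ be as in Lemma* 2.1. *For an estimator $t_n$ and $L>0$, let $R$ be the supremum over $\mathcal M^u$ of $\limsup_n\|t_n(X)-\theta(X)\|_{r,L}$. Then, under $P$,*

$$\limsup_{l\to\infty}\|T_{K_l}-\theta(X)\|_{r,L}\le2R .$$

*The same holds for estimators of $\mathbb E\theta(X)$, with $T_{K_l}$ and $\theta(X)$ replaced throughout by their expectations.*

PROOF. For each $l\ge1$ and each value $a$ of $K_{l-1}$, split $[0,1)$ into intervals of lengths $\mathbb P(K_l=b\mid K_{l-1}=a)$. Using fresh randomization, draw $V_l$ uniformly from the interval belonging to $(K_{l-1},K_l)$. The vector $(V_1,\dots,V_l)$ determines $K_l$, and given $K_l$ it is independent of $(X,Y,K_{l+1})$. It follows that the $V_l$ are i.i.d. uniform. Moreover, $V=(V_1,V_2,\dots)$ is a signal, and $X=\psi(V)$ almost surely for some Borel $\psi$.

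Put $Q(v)=P_{\psi(v)}$, and obtain $Q_l(v)$ from $Q(v)$ by integrating out $v_{l+1},v_{l+2},\dots$. Then, almost surely,

$$Q(V)=P_V=P_X,\qquad Q_l(V)=P_{(V_1,\dots,V_l)}=P_{K_l}. \tag{2.4}$$

By the isomorphism theorem for measure spaces, we may identify a uniform input on $[0,1]^d$ with a sequence $U=(U_0,U_1,\dots)$ of i.i.d. uniform variables on $[0,1)$. Let $1=M_1\le M_2\le\cdots$ be powers of two, to be specified. For an array $\xi=(\xi_{l,a}:l\ge1,\ 0\le a<M_l)$ with entries in $[0,1)$, define

$$v_l^\xi(u)=u_l+\xi_{l,\lfloor M_lu_0\rfloor}\pmod 1,\qquad l\ge1 .$$

The map $u\mapsto(u_0,v^\xi(u))$ is a measure preserving bijection.

Let $P^\xi$ and $P^{\xi,l}$ be the laws with input $U$ and conditional output distributions $Q(v^\xi(U))$ and $Q_l(v^\xi(U))$, respectively. Both belong to $\mathcal M^u$. Indeed, the corresponding signals are the preimages under the bijection of

$$(U_0,V_1,V_2,\dots)\quad\text{and}\quad(U_0,V_1,\dots,V_l,V'_{l+1},V'_{l+2},\dots),$$

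where $U_0$ and the $V_j'$ are fresh uniform variables. Note that $P^{\xi,l}$ involves only $M_1,\dots,M_l$ and the first $l$ rows of $\xi$.

Now let the entries of $\xi$ be i.i.d. uniform. Denote by $e_n(P')\le L^r$ the value of $\|t_n(X)-\theta(X)\|_{r,L}^r$ under $P'$. Once $M_1,\dots,M_l$ are fixed, Fatou's lemma provides $n_l>n_{l-1}$ with

$$\mathbb E\,e_{n_l}(P^{\xi,l})\le R^r+1/l. \tag{2.5}$$

We then choose $M_{l+1}\ge\max\{M_l,\ l(n_l+1)^2\}$. When all the $M_l$ have been fixed, Fatou's lemma also gives

$$\limsup_{l\to\infty}\mathbb E\,e_{n_l}(P^\xi)\le R^r. \tag{2.6}$$

Fix $l$ and put $n=n_l$. Draw $\xi$, and then a sample $(U^i,Y^i)$, $1\le i\le n$, from $P^\xi$ together with a test input $U^0$. The inputs are independent of $\xi$. Let $G$ be the event that the numbers $\lfloor M_{l+1}U_0^i\rfloor$, $0\le i\le n$, are distinct. Then $\mathbb P(G^c)\le1/l$.

Let $\mathcal G$ be generated by the inputs and the first $l$ rows of $\xi$. On $G$, the variables $v_j^\xi(U^i)$, $j>l$, $0\le i\le n$, involve distinct entries of $\xi$. Given $\mathcal G$, they are therefore i.i.d. uniform. Consequently, on $G$ and given $\mathcal G$, the outputs $Y^i$ are independent with laws $Q_l(v^\xi(U^i))$, exactly as if they had been drawn from $P^{\xi,l}$.

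Put

$$\tau_l=\int h\,d\big[Q_l(v^\xi(U^0))\big]^k,\qquad\tau=\int h\,d\big[Q(v^\xi(U^0))\big]^k .$$

As $\tau_l$ is $\mathcal G$-measurable, (2.5) yields

$$\|t_n(U^0)-\tau_l\|_{r,L}^r\le R^r+(1+L^r)/l .$$

On the other hand, $\|t_n(U^0)-\tau\|_{r,L}^r$ is the expectation in (2.6). By (2.4), $(\tau_l,\tau)$ has the law of $(T_{K_l},\theta(X))$. The triangle inequality proves the first assertion.

For the second, use the same argument with the constants $\tau_l=\mathbb ET_{K_l}$ and $\tau=\mathbb E\theta(X)$. For every $\xi$, these are the values of the parameter under $P^{\xi,l}$ and $P^\xi$. □

We turn to the upper bound. The weights define a random distribution on the input space, which we shall compare with a posterior $\rho_J$. Its mean tends to $\mu$ only in a weak sense, and we correct this by mixing over sample sizes.

LEMMA 2.3. *Under* (i)–(iii), *$\ \limsup_n\|\theta_n(X)-\theta(X)\|_r\le\omega_r(P)$.*

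PROOF. By (2.2) and scaling we may assume $|h|\le1$. Given $\varepsilon>0$, choose $\mathcal A$ and $c_A\in[-1,1]$ so that $|\theta-c_A|\le\varepsilon$ on each cell $A$ and

$$\|T_J-c_{\mathcal A(X)}\|_r\le\omega_r(P)+2\varepsilon\quad\text{for all }J\succ\mathcal A. \tag{2.7}$$

Write $W_i=W_i(X)$, $W_\pi=\prod_jW_{\pi_j}$, $X_\pi=(X_{\pi_1},\dots,X_{\pi_k})$ and $w_n=\sum_iW_i^2$. By (iii), $w_n\to0$ in probability. Given the inputs and the weights, $\theta_n(X)$ has mean $\sum_\pi W_\pi m(X_\pi)$. Changing $Y_i$ alters it by at most $2kW_i$. By the Efron–Stein inequality, its conditional variance is at most $2k^2w_n$.

Take increasing finite partitions $\mathcal C_n$ which refine $\mathcal A$ and generate the Borel sets. Let $\bar m_n$ be obtained by averaging $m$, with respect to $\mu^k$, over products of cells of $\mathcal C_n$. By martingale convergence we can arrange that $\int|m-\bar m_n|\,d\mu^k\le n^{-k-1}$. Since $W_\pi\le1$ and $X_\pi$ has law $\mu^k$,

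$$\mathbb E\sum_\pi W_\pi|m(X_\pi)-\bar m_n(X_\pi)|\le1/n .$$

Define the random probability measure

$$\rho_n=\sum_iW_i\,\mu(\,\cdot\mid\mathcal C_n(X_i)).$$

Then $\Psi(\rho_n)$ differs from $\sum_\pi W_\pi\bar m_n(X_\pi)$ only by the terms with a repeated index, whose total weight is at most $k^2w_n$. Altogether,

$$\theta_n(X)-\Psi(\rho_n)\to0\quad\text{in probability}. \tag{2.8}$$

For bounded Borel $f$, conditions (i) and (ii) imply $\mathbb E\sum_iW_i|f(X_i)-f(X)|\to0$ [Stone (1977); Stute (1994), Lemma 2.1 with $k=1$]. The averages of $f$ over the cells of $\mathcal C_n$ converge to $f$ in $\mathcal L_1(\mu)$. Using (i) once more, we obtain

$$\int f\,d\rho_n\to f(X)\quad\text{in the mean}. \tag{2.9}$$

In particular, $\rho_n(\mathcal A(X))\to1$ in the mean.

Condition $\rho_n$ on $\mathcal A(X)$, taking $\mu(\cdot\mid\mathcal A(X))$ if that cell gets no mass. Round the result to a finite $1/n$-net of the mixtures of the measures $\mu(\cdot\mid B)$, where $B\in\mathcal C_n$ and $B\subset\mathcal A(X)$. This produces a random probability measure $\rho_n'$, concentrated on $\mathcal A(X)$, with finitely many values $\rho_{nj}\ll\mu$ and with $\mathbb E\|\rho_n'-\rho_n\|\to0$. By (2.8) and boundedness,

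$$\limsup_n\|\theta_n(X)-\theta(X)\|_r\le a+\varepsilon,\qquad\text{where } a=\limsup_n\|\Psi(\rho_n')-c_{\mathcal A(X)}\|_r .$$

By (2.9), the densities $g_n$ of $\mathbb E\rho_n'$ converge to 1 weakly in $\mathcal L_1(\mu)$.

For a finite measure $\lambda$ concentrated on a cell $A$, set

$$H(\lambda)=\|\lambda\|\,\big|\Psi(\lambda/\|\lambda\|)-c_A\big|^r,\qquad H(0)=0 .$$

The function $H$ is positively homogeneous. Since $|\Psi-c_A|^r$ is bounded and Lipschitz, $H$ is Lipschitz on the measures concentrated on $A$, with a constant $\kappa=\kappa(k,r)$. The measures $\lambda_{nj}=\mathbb P(\rho_n'=\rho_{nj})\rho_{nj}$ satisfy

$$\sum_j\lambda_{nj}=g_n\mu,\qquad\sum_jH(\lambda_{nj})=\|\Psi(\rho_n')-c_{\mathcal A(X)}\|_r^r .$$

Let $\eta>0$, and keep only the infinitely many $n$ for which the last quantity exceeds $a^r-\eta$. By Mazur's lemma, some finite convex combination $g=\sum_n\alpha_ng_n$ over these indices satisfies $\int|g-1|\,d\mu\le\eta$. Put $\lambda_{nj}'=1_{\{g>0\}}g^{-1}\alpha_n\lambda_{nj}$. Then

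$$\sum_{n,j}\|\lambda_{nj}'-\alpha_n\lambda_{nj}\|=\int_{\{g>0\}}|1-g|\,d\mu\le\eta .$$

The $\lambda_{nj}'$, together with the restrictions of $\mu$ to the sets $A\cap\{g=0\}$, add up to $\mu$, and each is concentrated on one cell. They are therefore the measures $\mathbb P(J=b,X\in\cdot)$ of a signal $J\succ\mathcal A$. For this signal,

$$\|T_J-c_{\mathcal A(X)}\|_r^r\ge\sum_{n,j}H(\lambda_{nj}')\ge a^r-(1+\kappa)\eta .$$

As $\eta$ is arbitrary, (2.7) gives $a\le\omega_r(P)+2\varepsilon$. Let $\varepsilon\to0$. □

PROOF OF THEOREM 1.3. The first inequality follows from Lemma 2.3. For the second, fix $P\in\mathcal M$ and $\varepsilon>0$. For each $\mathcal A$ choose $J(\mathcal A)\succ\mathcal A$ with $\|T_{J(\mathcal A)}-\theta(X)\|_r\ge\omega_r(P)-\varepsilon$. By Lemma 2.1 and uniform integrability, for $L$ large enough,

$$\liminf_{l\to\infty}\|T_{K_l}-\theta(X)\|_{r,L}\ge\omega_r(P)-2\varepsilon .$$

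Apply Lemma 2.2 and let $\varepsilon\to0$. □

Lemma 2.2 involves only truncated losses. The same argument therefore shows that (a) implies $\omega_r=0$ on $\mathcal M$. To draw this conclusion from (b), we adapt the Saks–Henstock lemma of integration theory.

LEMMA 2.4. *If $\mathcal M$ is hereditary and* (b) *holds, then $\omega_1=0$ on $\mathcal M$.*

PROOF. For every $P\in\mathcal M$ and $\varepsilon>0$ there is a partition $\mathcal A$ with

$$|\mathbb ET_J-\mathbb E\theta(X)|\le\varepsilon\quad\text{for all }J\succ\mathcal A. \tag{2.10}$$

Otherwise we could choose, for every $\mathcal A$, a signal $J(\mathcal A)$ violating the inequality. Lemma 2.1 would then contradict the second part of Lemma 2.2, in which $R=0$. We may assume that $\mathcal A$ also satisfies (2.3).

Fix $J\succ\mathcal A$ and an event $D$ determined by $J$. Let $S=J$ on $D$ and $S=(J,X)$ on $D^c$. Then $T_S=T_J1_D+\theta(X)1_{D^c}$. The statement (2.10) is also available for the law of $(S,Y)$, with any accuracy. Hence there are finite-valued functions $J'$ of $S$ which determine $J$ and for which $\mathbb ET_{J'}$ is arbitrarily close to $\mathbb ET_S$. Since $J'\succ\mathcal A$, we obtain

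$$\big|\mathbb E[(T_J-\theta(X))1_D]\big|=|\mathbb ET_S-\mathbb E\theta(X)|\le\varepsilon .$$

Taking $D=\{T_J>\mathbb E[\theta(X)\mid J]\}$ and then its complement gives $\mathbb E|T_J-\mathbb E[\theta(X)\mid J]|\le2\varepsilon$. By (2.3), $\omega_1(P)\le4\varepsilon$. □

Two tools are needed for the passage to flat sets. The first is inclusion–exclusion. For nonempty $I\subset\{1,\dots,k\}$ put $a_I=(-1)^{k-|I|}|I|^k/k!$. Every function $\varphi$ on $\{1,\dots,k\}^k$ satisfies

$$\frac1{k!}\sum_\sigma\varphi(\sigma)=\sum_Ia_I\,|I|^{-k}\sum_{j\in I^k}\varphi(j). \tag{2.11}$$

In particular $\sum_Ia_I=1$ and, since $m$ is symmetric,

$$m(x_1,\dots,x_k)=\sum_Ia_I\,\Psi\Big(|I|^{-1}\sum_{i\in I}\delta_{x_i}\Big). \tag{2.12}$$

The second tool is a consequence of Kellerer's duality theorem; see Proposition 2.1 of Beiglböck, Goldstern, Maresch and Schachermayer (2009).

LEMMA 2.5. *Let $\lambda$ be a probability measure on a Polish space $E$, let $B\subset E^k$ be Borel, and let $\eta>0$. There is a Borel set $N\subset E$ such that every point of $B$ has a coordinate in $N$ and*

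$$\lambda(N)\le k\sup_{\gamma\in\Gamma(\lambda)}\gamma(B)+\eta .$$

LEMMA 2.6. *If $\omega_1=0$ on a hereditary class $\mathcal M$, then* (d′) *holds.*

PROOF. Fix $P\in\mathcal M$ and $\varepsilon,\eta>0$. Choose $\mathcal A$ and constants $c_A$ so that

$$\mathbb E|T_S-c_{\mathcal A(X)}|\le\eta \tag{2.13}$$

for all $S\succ\mathcal A$. This inequality extends to every signal $S$ which determines $\mathcal A(X)$, finite or not. Indeed, $\omega_1$ vanishes at the law of $(S,Y)$. Hence $T_S$ is a limit in the mean of variables $T_J$, where $J$ is a finite-valued function of $S$ determining $\mathcal A(X)$.

For each cell put $\mu_A=\mu(\cdot\mid A)$ and take any $\gamma_A\in\Gamma(\mu_A)$. Let $S=(X^1,\dots,X^k)$ have law $\sum_A\mu(A)\gamma_A$. Given $I$, choose $i$ uniformly from $I$, independently of $S$. Set $X=X^i$ and draw $Y$ from $P_X$. Then $(X,Y)$ has law $P$, and $S$ is a signal which determines $\mathcal A(X)$, with

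$$\rho_S=|I|^{-1}\sum_{i\in I}\delta_{X^i}.$$

From (2.12) and (2.13) we obtain, with $c=\sum_I|a_I|$,

$$\sum_A\mu(A)\int|m-c_A|\,d\gamma_A\le c\eta .$$

Let $B_A=\{\mathbf x\in A^k:|m(\mathbf x)-c_A|>\varepsilon/2\}$. Since the $\gamma_A$ were arbitrary, Markov's inequality gives

$$\sum_A\mu(A)\sup_{\gamma\in\Gamma(\mu_A)}\gamma(B_A)\le2c\eta/\varepsilon .$$

Apply Lemma 2.5 to $\mu_A$ and $B_A$ to obtain sets $N_A$. Each $A\setminus N_A$ is $\varepsilon$-flat for $m$. Together these sets have $\mu$-measure at least $1-2kc\eta/\varepsilon-\eta$. Collecting them along a sequence $\eta\to0$ proves the lemma. □

LEMMA 2.7. *If $m$ is $\mu$-regular, then $\omega_1(P)=0$.*

PROOF. Choose disjoint $\varepsilon$-flat sets $A_1,\dots,A_N$ such that the remainder $A_0$ satisfies $\mathbb E[F(Y)1_{A_0}(X)]\le\varepsilon$. Let $\mathcal A$ be the resulting partition, and let $J\succ\mathcal A$. On $\{X\notin A_0\}$ we have $|T_J-\theta(X)|\le\varepsilon$, by (2.1). The event $\{X\in A_0\}$ is determined by $J$, so (1.1) bounds the integral of $|T_J|+|\theta(X)|$ over it by $2k\varepsilon$. Thus $\omega_1(P)\le(2k+1)\varepsilon$. □

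PROOF OF THEOREM 1.2. We have seen that each of (a) and (b) implies $\omega_r=0$ on $\mathcal M$. This in turn implies (c), by Lemma 2.3. Clearly (c) implies (a). It also implies (b), with the estimator $\int_{[0,1]^d}\theta_n(x)\,dx$. Finally, by Lemmas 2.6 and 2.7, $\omega_r=0$ on $\mathcal M$ is equivalent to (d′). □

PROOF OF THEOREM 1.1. We apply Theorem 1.2 to $\mathcal M_\nu$. Assume (d′), and let $\gamma\in\Gamma(\nu)$. Given $I$, take as input a tuple $Z$ with law $\gamma$, and as output its coordinate $Z_i$, where $i$ is chosen uniformly from $I$. This law belongs to $\mathcal M_\nu$, and its function $m$ is

$$m_I(z^1,\dots,z^k)=|I|^{-k}\sum_{j\in I^k}h\big(z^1_{j_1},\dots,z^k_{j_k}\big).$$

Each $m_I$ is therefore $\gamma$-regular. By (2.11) and the symmetry of $h$, we have $h^*=\sum_Ia_Im_I$. This proves (d).

Conversely, assume (d), and let $P\in\mathcal M_\nu$. It suffices to show that $\omega_1(P)=0$. Choose a Borel map $\phi$ such that $\phi(x,\cdot)$ carries the uniform distribution on $[0,1]$ to $P_x$. Let $\mathbf U=(U_1,\dots,U_k)$ consist of i.i.d. uniform variables, independent of everything else, and put

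$$Z(x)=\big(\phi(x,U_1),\dots,\phi(x,U_k)\big).$$

The same $\mathbf U$ is used for all $x$. Each transversal involves each $U_j$ exactly once, so that

$$\mathbb E\,h^*\big(Z(x_1),\dots,Z(x_k)\big)=m(x_1,\dots,x_k). \tag{2.14}$$

The law of $Z(X)$ belongs to $\Gamma(\nu)$. Hence it is concentrated on disjoint sets $B_1,B_2,\dots$ which are $\varepsilon$-flat for $h^*$. The index of the set containing $Z(X)$ is a function of $(X,\mathbf U)$ with countably many values. Given $\eta>0$, martingale convergence provides a partition $\mathcal A$ such that this index agrees with a function of $(\mathcal A(X),\mathbf U)$, except on an event of probability at most $\eta$. We may assume (2.3) as well.

Let $J\succ\mathcal A$, and let $X^1=X,X^2,\dots,X^k$ be conditionally i.i.d. given $J$. Each has law $\mu$, and all lie in the same cell. With probability at least $1-k\eta$, therefore, all the $Z(X^i)$ lie in the same flat set. On that event

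$$\Delta=h^*\big(Z(X^1),\dots,Z(X^k)\big)-h^*\big(Z(X),\dots,Z(X)\big)$$

satisfies $|\Delta|\le\varepsilon$. In any case $|\Delta|\le2\sum_{i,j}F(Z_j(X^i))$, and each $Z_j(X^i)$ has law $\nu$. Thus $\mathbb E|\Delta|\le2\varepsilon$ if $\eta$ was chosen small enough in terms of $\varepsilon$, $k$, $F$ and $\nu$. By (2.14) and (2.1),

$$\mathbb E[\Delta\mid J]=T_J-\mathbb E[\theta(X)\mid J].$$

Together with (2.3) this gives $\omega_1(P)\le4\varepsilon$. □

PROOF OF COROLLARY 1.4. For each $I$, turn $S=\mathbf X$ into a signal as in the proof of Lemma 2.6. The conditional law of $S$ given $X$ is known. By attaching an independent draw from it to each $X_j$, the statistician obtains a sample from the law of $(S,Y)$. Theorem 1.1, with $dk$ in place of $d$, then yields an $\mathcal L_r$-consistent estimator of the term indexed by $I$ in (2.12). Add these estimators. □

**3. Ties and ranks.** Rank kernels are discontinuous where observations are tied, and their value there is usually regarded as a convention. For conditional functionals it decides whether a universally consistent estimator exists.

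Let each output $y=(u,c)$ consist of a real score $u$ and a label $c\in\{1,\dots,M\}$. Only distributions on such pairs will be considered. A *rank kernel* is a symmetric kernel depending only on the labels and on the signs of the differences $u_i-u_j$. Let $\bar h$ be the expected value of $h$ when ties among the scores are broken uniformly at random.

THEOREM 3.1. *For a rank kernel, $\theta$ has a universally consistent estimator if and only if $h=\bar h$. In that case window and nearest neighbor conditional $U$-statistics are universally consistent.*

PROOF. We show that $h$ is balanced if and only if $h=\bar h$. Every probability measure on $k$-tuples is absolutely continuous with respect to its symmetrization, which has equal marginals. So $h$ is balanced if and only if $h^*$ is $\gamma$-regular for every $\gamma$.

Suppose that $h$ is balanced, and fix a tuple $z$. Let $z(t)$ be obtained by adding $t$ to all scores. Let $\gamma$ be the law of $z(t)$ when $t$ is uniform on an interval shorter than every nonzero gap between the scores. For each $\varepsilon>0$, some $\varepsilon$-flat set contains $z(t_1),\dots,z(t_k)$ with distinct $t_i$. Now

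$$h^*\big(z(t_1),\dots,z(t_k)\big)=\bar h(z),\qquad h^*\big(z(t_1),\dots,z(t_1)\big)=h(z).$$

Hence $h(z)=\bar h(z)$.

Conversely, let $h=\bar h$. Cover the space of tuples by countably many Borel sets $B$, on each of which the following are fixed: the labels, the ordered blocks of tied positions, and rational numbers separating the scores of consecutive blocks.

Let $z^1,\dots,z^k\in B$, and consider the transversal $(z_1^{\sigma_1},\dots,z_k^{\sigma_k})$ for a uniformly distributed $\sigma$. Its labels and the order between its blocks are those of $B$. The law of its score vector is invariant under permutations of positions within blocks, and remains so after any ties are broken at random. All orderings within the blocks are then equally likely. Since $h=\bar h$, this tie-breaking does not change the expectation of $h$. Therefore $h^*(z^1,\dots,z^k)=\bar h(z^1)$, which is constant on $B$. □

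For example, let $(u_1,c_1)$ and $(u_2,c_2)$ be independent draws from $P_x$. The numerator of the covariate-specific area under the ROC curve is

$$\mathbb P(u_1<u_2,\ c_1=1,\ c_2=2)+\alpha\,\mathbb P(u_1=u_2,\ c_1=1,\ c_2=2).$$

It is universally estimable for $\alpha=1/2$ and for no other value.

For ranks in several coordinates, no convention helps. Write $a+tz$ for the tuple $(a+tz_1,\dots,a+tz_k)$.

THEOREM 3.2. *Let $h$ be bounded, and suppose there are tuples $z,z'$ such that*

$$h(a+tz)=h(z)\ne h(z')=h(a+tz')\quad\text{for all }a\in\mathbb R^s,\ t>0 .$$

*If $\nu$ is not singular with respect to Lebesgue measure, then neither $\theta$ nor $\mathbb E\theta(X)$ has an estimator which is consistent on $\mathcal M_\nu^u$.*

PROOF. Otherwise $h$ is $\nu$-balanced. Take for $\gamma$ the law of $(Y,\dots,Y)$. On tuples with equal coordinates $h^*$ reduces to $h$, so $h$ is $\nu$-regular. Hence there is a set $A$ of positive Lebesgue measure such that the oscillation of $h$ on $A^k$ is less than $|h(z)-h(z')|$. By continuity of translation in $\mathcal L_1$, for small $t$ there is an $a$ with $a+tz\in A^k$ and $a+tz'\in A^k$. This is a contradiction. □

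Taking $z$ and $z'$ without ties, we see that Theorem 3.2 applies to Kendall's tau, Spearman's rho and Hoeffding's $D$, however their kernels are defined at ties. It applies even if $X$ is known to be uniform and $Y$ to be standard bivariate normal.

Theorem 1.3 measures the size of the failure. Take Kendall's usual kernel, the product of the signs of the two coordinate differences, and let $Y=(X,X)$ with $X$ uniform on $[0,1]$. Then $\theta=0$, while $T_J=1$ for every finite signal. Every estimator therefore has a worst limiting mean error of at least $1/2$.

The next result shows that, for bounded kernels and up to a null set, the separability assumption of Deb, Ghosal and Sen (2020) is needed by every method.

THEOREM 3.3. *Let $h(y,y')=\langle\Phi(y),\Phi(y')\rangle$ be bounded and Borel, where $\Phi$ takes values in a Hilbert space. Then $\mathbb E\theta(X)$ can be estimated consistently on $\mathcal M_\nu^u$ if and only if $\Phi(B)$ is separable for some Borel set $B$ with $\nu(B)=1$.*

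PROOF. If $h$ is $\nu$-balanced, it is $\nu$-regular, as in the last proof. On an $\varepsilon$-flat set, $\|\Phi(y)-\Phi(y')\|^2\le2\varepsilon$. For each $\varepsilon=1/j$ take a countable union of flat sets with full measure, and let $B$ be the intersection of these unions.

Conversely, cover $B$ by countably many Borel sets $B_i=\{y:\|\Phi(y)-\Phi(y_i)\|\le\varepsilon\}$. The products $B_i\times B_j$ are $(4\varepsilon\sup\|\Phi\|)$-flat for $h^*$, and together they carry every $\gamma\in\Gamma(\nu)$. In both directions the assertion now follows from Theorem 1.1. □

The laws responsible for these negative results are necessarily not dominated by $\mu\otimes\nu$. We close with two conditions under which no balance is required.

THEOREM 3.4. *Let $h$ be bounded and assume* (i)–(iii). *Suppose that $P\ll\mu\otimes\nu$, or that $h$ is continuous $P_x^k$-almost everywhere for $\mu$-almost all $x$. Then $\theta_n(X)\to\theta(X)$ in $\mathcal L_r$.*

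PROOF. By Lemmas 2.3 and 2.7 it suffices to show that $m$ is $\mu$-regular. In the first case, the conditional densities define a Borel map into the separable space $\mathcal L_1(\nu)$, and preimages of small balls are flat.

In the second case, the portmanteau theorem shows that $(Q_1,\dots,Q_k)\mapsto\int h\,dQ_1\cdots dQ_k$ is weakly continuous at $(P_x,\dots,P_x)$ for almost all $x$. Each such $P_x$ therefore has a neighborhood, from a fixed countable base, whose preimage under $x\mapsto P_x$ is $\varepsilon$-flat. □

Thus conditional Kendall's tau is consistently estimated as soon as the conditional marginals are continuous, with no smoothness in $x$. By Theorem 3.2, continuity of the unconditional marginals does not suffice.

## REFERENCES

AZADKIA, M. and CHATTERJEE, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49** 3070–3102.

BEIGLBÖCK, M., GOLDSTERN, M., MARESCH, G. and SCHACHERMAYER, W. (2009). Optimal and better transport plans. *J. Funct. Anal.* **256** 1907–1927.

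BLACKWELL, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

DEB, N., GHOSAL, P. and SEN, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

DERUMIGNY, A. and FERMANIAN, J.-D. (2019). On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. *Depend. Model.* **7** 292–321.

DEVROYE, L. and GYÖRFI, L. (1990). No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.* **18** 1496–1499.

DEVROYE, L. P. and WAGNER, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

DONY, J. and MASON, D. M. (2008). Uniform in bandwidth consistency of conditional $U$-statistics. *Bernoulli* **14** 1108–1133.

KELLERER, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* **67** 399–432.

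PARK, J., SHALIT, U., SCHÖLKOPF, B. and MUANDET, K. (2021). Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. In *Proc. 38th International Conference on Machine Learning*. arXiv:2102.08208.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

SPIEGELMAN, C. and SACKS, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8** 240–246.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

STUTE, W. (1991). Conditional $U$-statistics. *Ann. Probab.* **19** 812–825.

STUTE, W. (1994). Universally consistent conditional $U$-statistics. *Ann. Statist.* **22** 460–473.

VERSHIK, A. M., ZATITSKIY, P. B. and PETROV, F. V. (2014). Virtual continuity of measurable functions and its applications. *Russian Math. Surveys* **69** 1031–1063.
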